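# Exact Rates for the Estimation of Rank Efficacy Functionals of a Hölder Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider estimation of $\int\psi(F)f^2$ when $f$ is a density on the line with Hölder smoothness $1/2<s\le2$. We find the order of the minimax risk for every locally bounded weight $\psi$ that is monotone near $0$ and $1$ and satisfies an integrability condition. For normal and log-rank scores, the rate $n^{-1/2}$ is attainable if and only if $s>1$. For Hölder weights on $[0,1]$, the uniform in bandwidth central limit theorem of Giné and Mason extends down to the exponent $1/(s+1)$, inclusive, if the weight is smoothed and the kernel is continuously differentiable. For each smaller exponent we exhibit a weight for which no estimator is $\sqrt n$-consistent at every density in the class.

*key words:* density-quantile function, minimax lower bound, rank statistics, uniform in bandwidth, Young integral

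*running headline:* Estimation of efficacy functionals

## 1 Introduction

We shall be concerned with the accuracy with which one can estimate

$$T(F)=\int_{\mathbb R}\psi(F(x))f^2(x)\,dx \tag{1}$$

from i.i.d. observations $X_1,\dots,X_n$ with distribution function $F$ and density $f$. With $\psi=a'$, this functional governs the asymptotic variance of rank estimators with score function $a$ (Jurečková (1969)). The Wilcoxon, normal and log-rank scores correspond to

$$\psi(u)=1,\qquad \psi(u)=(\Phi^{-1})'(u)\qquad\text{and}\qquad \psi(u)=1/(1-u). \tag{2}$$

The functional (1) is the example $T_2$ of Giné & Mason (2008). Their Theorem 1, applied to $\varphi(x,y_0,y_1)=\psi(y_0)y_1$, gives a uniform in bandwidth central limit theorem [clt] for the estimator of Levit (1978). It requires that $\psi$ have a Lipschitz derivative and that $f$ have smoothness $1+\alpha$, $0<\alpha\le1$. Our goal is to find how much of this can be given up if one is free to use any estimator.

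Throughout, $1/2<s\le2$, and

$$\sigma=s/(s+1),\qquad s_1=\min(s,1),\qquad \delta(u)=\min(u,1-u).$$

Put $[f]_s=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^s$ for exponents $s\le1$, and $[f]_s=[f']_{s-1}$ for $s>1$. Let $\mathcal F_s$ be the class of densities on $\mathbb R$ with $[f]_s\le1$. Any other radius reduces to this one by a change of scale. The members of $\mathcal F_{1+\alpha}$ satisfy Conditions I and II of Giné & Mason, with $H\equiv1$, for the kernels used below. The minimax risk is

$$R_n(\psi)=\inf_{\widehat T_n}\sup_{f\in\mathcal F_s}E_f|\widehat T_n-T(F)|.$$

Theorem 2 gives the order of $R_n(\psi)$ for each locally bounded weight that is monotone near the endpoints and satisfies $\int\delta^\sigma|\psi|<\infty$. For normal scores and Lipschitz densities, for instance, the order is $\sqrt{\log\log n/n}$. Among weights that are Hölder of order $\gamma\in(0,1)$ on $[0,1]$, the worst rate is $n^{-\min(1,\sigma+\gamma)/2}$.

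The obstruction for rough weights comes from the argument $F$ in (1). A density in $\mathcal F_s$ may consist of bumps of mass $m$ and height of order $m^\sigma$. When $m=n^{-1/2}$, each bump holds about $\sqrt n$ observations and is plainly visible. Its position on the probability scale, however, is uncertain by a whole bump. If $\psi$ oscillates by $m^\gamma$ at this scale, then $T(F)$ is uncertain by $m^{\sigma+\gamma}$.

Estimators of (1) have also been studied by Schweder (1975), Cheng & Serfling (1981), Koul *et al.* (1987) and Cassart *et al.* (2010). The minimax theory of Bickel & Ritov (1988), Birgé & Massart (1995) and Laurent (1997) concerns integrands that do not involve $F$. It covers constant $\psi$, and in our range of $s$ its lower bound is $n^{-1/2}$. Lepski *et al.* (1999) treat a different source of slow rates, namely nonsmooth dependence on the values of the unknown function. Goldenshluger & Lepski (2022) give lower bounds for norms of densities with unbounded support. We know of no earlier lower bound for (1) whose order reflects the weight.

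In Section 2 we bound the risk for bounded weights and prove the clt. Section 3 contains the lower bounds and the minimax rate. In Section 4 we work out the examples and obtain lower bounds at a fixed density.

Constants $c,C>0$ never depend on $n$ or $f$. In Section 2 they depend only on $s$ and the kernels. Afterwards they may also depend on $\psi$ and on fixed subintervals of $(0,1)$.

## 2 Uniform in bandwidth clt for a rough weight

In this section $\psi$ is a bounded measurable function on $\mathbb R$ with primitive $a$. A weight given on $[0,1]$ is extended by its values at $0$ and $1$. Let $K$ be an even, compactly supported $C^1$ kernel with $\int K=1$, and let $\kappa$ be an even $C^\infty$ density supported in $[-1,1]$. Write $K_h=h^{-1}K(\cdot/h)$ and $\psi_\varepsilon=\psi*\kappa_\varepsilon$. With $F_n$ the empirical distribution function, our estimator is

$$T_n(h)=\frac1{n(n-1)}\sum_{i\ne j}\psi_\varepsilon(F_n(X_i-))K_h(X_i-X_j),\qquad \varepsilon=n^{-1/2}. \tag{3}$$

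This is Levit's estimator for the smoothed weight, except that ranks are normalized by $n$ instead of $n-1$.

For a bounded interval $I$, let $\Delta_Ig$ be the mean of $g$ over the right half of $I$ minus its mean over the left half. For an interval $J$ define

$$W_J(g)=\sup\sum_I|I|^\sigma|\Delta_Ig|,\qquad \omega_J(\psi;\varepsilon)=\sup_{0<t\le\varepsilon}W_J\big(a(\cdot+t)-a\big). \tag{4}$$

The first supremum is over finite families of disjoint open intervals $I\subset J$ with $|I|\le1$. It is of the type considered by John & Nirenberg (1961). We drop the subscript when $J=\mathbb R$, in which case $W$ is a translation invariant seminorm. We also write

$$v_p(g)=\sup_{u_0<\dots<u_k}\Big(\sum_i|g(u_i)-g(u_{i-1})|^p\Big)^{1/p}$$

for the $p$-variation of $g$.

A continuous density vanishes on each interval where $F$ is constant. Hence $f=q(F)$ for a unique function $q$ vanishing outside $(0,1)$, the density-quantile function of Parzen (1979), and

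$$T(F)=\int_0^1\psi(u)q(u)\,du.$$

The next two propositions contain what we need to know about $q$.

**Proposition 1.** *Let $f\in\mathcal F_s$, $\ell=f^{1/s}$ and $r=q^{1/\sigma}$. For some $c_0>0$,*

$$|f(y)-f(x)|\le C|y-x|^{s_1}(\ell(x)+|y-x|)^{s-s_1}, \tag{5}$$

$$|q(v)-q(u)|\le Cq(u)\big(|v-u|/r(u)\big)^{s_1}\quad\text{if }0<|v-u|\le c_0r(u), \tag{6}$$

$$|q(v)-q(u)|\le C|v-u|^\sigma\quad\text{for all }u,v. \tag{7}$$

*In particular, $q\le C\delta^\sigma$ on $[0,1]$ and $f\le C$.*

*Proof.* For $s\le1$, (5) is the definition of $\mathcal F_s$. For $s>1$ we have $|f(x+t)-f(x)-tf'(x)|\le|t|^s$. Taking $t=\pm\ell(x)$ and using $f\ge0$ gives the familiar Glaeser-type inequality $|f'|\le2\ell^{s-1}$, which is trivial at zeros of $f$. This proves (5).

By (5), for small $c_0$ we have $f(y)\ge f(x)/2$ whenever $|y-x|\le2c_0\ell(x)$. Let $u=F(x)$, so that $r(u)=f(x)\ell(x)$. Every $v$ as in (6) equals $F(y)$ for some $y$ with $|y-x|\le2|v-u|/f(x)$, and (6) follows from (5).

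For (7), suppose that $r(u)\ge r(v)$. If $|v-u|\le c_0r(u)$, use (6) and $s_1>\sigma$. Otherwise both $q(u)$ and $q(v)$ are at most $C|v-u|^\sigma$. q.e.d.

For bounded Lipschitz $g$ and $0\le u\le1$, set

$$\mathcal Yg(u)=q(u)g(u)+\int_u^1q(v)g'(v)\,dv. \tag{8}$$

Formally this is $-\int_u^1g\,dq$. Part (b) below concerns the borderline $\sigma+1/p=1$, which the theorem of Young (1936) on such integrals leaves out.

**Proposition 2.** *Let $f\in\mathcal F_s$.*

*(a) For every bounded Lipschitz $g$,*

$$\Big|\int qg'\Big|\le CW(g),\qquad \|\mathcal Yg\|_\infty\le C\big(W(g)+\|g\|_\infty\big). \tag{9}$$

*(b) If the $g_k$ are Lipschitz, $\|g_k\|_\infty\to0$ and $\sup_kv_{s+1}(g_k)<\infty$, then $\|\mathcal Yg_k\|_\infty\to0$.*

*Proof.* Let $\Lambda_I$ be the symmetric tent of height one over $I$. We claim that there are countably many families $\mathcal I_l$, each consisting of disjoint open subintervals of $(0,1)$, such that

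$$q=\sum_l\sum_{I\in\mathcal I_l}c_{l,I}|I|^\sigma\Lambda_I,\qquad \sum_l\sup_{I\in\mathcal I_l}|c_{l,I}|\le C. \tag{10}$$

For $j\in\mathbb Z$, let $\chi_j$ be piecewise linear with values $0,2^{-j},0$ at the nodes $2^{-j-1},2^{-j},2^{-j+1}$, and zero outside them. Then $q=\sum_jq_j$ with $q_j=\chi_j(q)$. Put $m_j=c_12^{-j/\sigma}$. If $c_1$ is small, (6) shows that each point within $2m_j$ of a point where $q_j>0$ belongs to

$$E_j=\{2^{-j-2}<q<2^{-j+2}\}.$$

Moreover $q_j\le Cm_j^\sigma$ and, again by (6),

$$|q_j(u)-q_j(v)|\le Cm_j^\sigma\big(|u-v|/m_j\big)^{s_1},\qquad |u-v|\le m_j.$$

Let $P_k$ denote linear interpolation on the grid $2^{-k}m_j\mathbb Z$, and expand

$$q_j=P_0q_j+\sum_{k\ge1}(P_k-P_{k-1})q_j.$$

The first term is a sum of tents of height at most $C|I|^\sigma$, over two families of disjoint intervals of length $2m_j$. The $k$th difference is a sum of tents over the cells of the preceding grid, of absolute height at most

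$$Cm_j^\sigma2^{-ks_1}\le C2^{-k(s_1-\sigma)}|I|^\sigma.$$

Every interval carrying a nonzero tent lies in $E_j$. The sets $E_j$ are disjoint when $j$ runs through a residue class modulo $4$. Grouping the tents by $k$ and by this residue, and also by family when $k=0$, proves (10).

The series (10) converges absolutely and boundedly, so it can be inserted in (8). The contribution of $\Lambda_I$ is $-\int_u^1g\Lambda_I'$. This equals $\Delta_Ig$ if $I$ lies to the right of $u$, and zero if $I$ lies to the left. It is bounded by $2\|g\|_\infty$ if $u\in I$, which happens at most once in each family and never when $u=0$. This proves (a).

For (b), Hölder's inequality gives, for any family of disjoint intervals,

$$\sum|I|^\sigma|\Delta_Ig|\le\Big(\sum|I|\Big)^\sigma v_{s+1}(g).$$

Thus, once finitely many intervals from finitely many families are removed, the rest of the series $\sum|c_{l,I}||I|^\sigma|\Delta_Ig_k|$ is as small as we please, uniformly in $k$. The removed terms and the terms with $u\in I$ tend to zero with $\|g_k\|_\infty$. q.e.d.

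For the clt we impose two conditions.

**Condition A.** The weight $\psi$ is continuous on $[0,1]$ and $v_{s+1}(\psi)<\infty$.

**Condition B.** $nh_n\to\infty$ and $\sqrt n\,h_n^s\to0$.

Condition A holds if $\psi$ is Hölder of order $1/(s+1)$. Under it we have $v_{s+1}(\psi_\varepsilon)\le v_{s+1}(\psi)$. Proposition 2(b), applied to differences, then shows that

$$y:=\lim_{\varepsilon\downarrow0,\ z\to0}\mathcal Y\big(\psi_\varepsilon(\cdot+z)\big)$$

exists uniformly on $[0,1]$. With $U_i=F(X_i)$, define

$$Y_i=(y+\psi q)(U_i)-E(y+\psi q)(U_i).$$

For smooth $\psi$ these are the variables $Y_i$ of Giné & Mason.

**Theorem 1.** *(a) If $\psi$ is bounded, $n\ge2$ and $nh\ge1$, then*

$$\sup_{f\in\mathcal F_s}E_f|T_n(h)-T(F)|\le C\Big\{\omega(\psi;n^{-1/2})+\|\psi\|_\infty\big(n^{-1/2}+h^s\big)\Big\}. \tag{11}$$

*(b) Under Conditions A and B, for each $f\in\mathcal F_s$ and $0<\lambda_1<\lambda_2<\infty$,*

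$$\sup_{\lambda_1\le\lambda\le\lambda_2}\Big|\sqrt n\{T_n(\lambda h_n)-T(F)\}-\frac1{\sqrt n}\sum_{i=1}^nY_i\Big|=o_p(1). \tag{12}$$

*Consequently $\sqrt n\{T_n(\lambda h_n)-T(F)\}\to_dN(0,\operatorname{Var}Y_1)$, uniformly in $\lambda\in[\lambda_1,\lambda_2]$.*

*Proof.* Let $\bar K(x,x')=K_h(x-x')-K_h*f(x)$. Then $T_n(h)-T(F)$ is the sum of

$$S^{(1)}=\int q(\psi_\varepsilon-\psi),\qquad S^{(2)}=\frac1n\sum_i\psi_\varepsilon(F_n(X_i-))f(X_i)-\int q\psi_\varepsilon,$$

$$S^{(3)}(h;K)=\frac1{n(n-1)}\sum_{i\ne j}\psi_\varepsilon(F_n(X_i-))\bar K(X_i,X_j),$$

and a term bounded by $\|\psi\|_\infty\|K_h*f-f\|_\infty\le C\|\psi\|_\infty h^s$.

*Step 1.* The term $S^{(1)}$ is an average of the integrals $\int q\{\psi(\cdot+t)-\psi\}$ with $|t|\le\varepsilon$. By (9), $|S^{(1)}|\le C\omega(\psi;\varepsilon)$.

For part (b), note that $\partial\psi_\varepsilon/\partial\varepsilon=g_\varepsilon'$, where

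$$g_\varepsilon(u)=-\int\psi(u-\varepsilon v)\,v\kappa(v)\,dv.$$

These functions have bounded $(s+1)$-variation, and they tend to zero uniformly because $\kappa$ is even. By Proposition 2(b), $\int qg_\varepsilon'\to0$. Integration in $\varepsilon$ gives $S^{(1)}=o(\varepsilon)$.

*Step 2.* We borrow a device from stochastic calculus, which is to apply a change of variables formula to a primitive of the rough integrand (compare Föllmer *et al.* (1995)). Let $G_n$ be the empirical distribution function of the $U_i$, and put

$$Z(u)=G_n(u)-u,\qquad H(u,z)=\int_u^1q(v)\psi_\varepsilon(v+z)\,dv.$$

The function $u\mapsto H(u,Z(u))$ goes from $\int q\psi_\varepsilon$ at $u=0$ to zero at $u=1$. Between observations its derivative is

$$-q(u)\psi_\varepsilon(G_n(u))-H_z(u,Z(u)).$$

Its jump at $U_i$ is $n^{-1}H_z(U_i,Z(U_i-))$, with an error of at most $\|H_{zz}\|_\infty/(2n^2)$. Adding these contributions gives

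$$\int_0^1q\,\psi_\varepsilon(G_n)\,du-\int q\psi_\varepsilon=\int_0^1H_z(u,Z(u-))\,dZ(u)+e_n,\qquad |e_n|\le\frac{\|H_{zz}\|_\infty}{2n}.$$

Add $\int q(u)\psi_\varepsilon(G_n(u-))\,dZ(u)$ to both sides. With $y_n(u,z)=\mathcal Y(\psi_\varepsilon(\cdot+z))(u)$, the result is

$$S^{(2)}=\int_0^1y_n(u,Z(u-))\,dZ(u)+e_n. \tag{13}$$

The process $M(u)=Z(u)+\int_0^uZ(v)(1-v)^{-1}dv$ is a martingale with $EM(1)^2=1/n$ (Shorack & Wellner (1986), Chapter 6). Also $E|Z(v)|\le\sqrt{(1-v)/n}$. Therefore, for any predictable $\xi$ with $|\xi|\le A$,

$$E\Big|\int_0^1\xi\,dZ\Big|\le3A/\sqrt n. \tag{14}$$

For $k=1,2$ we have

$$\varepsilon^k\psi_\varepsilon^{(k-1)}(u)=\int\{a(u-\varepsilon v)-a(u)\}\kappa^{(k)}(v)\,dv.$$

Together with (9), this gives

$$\varepsilon\|y_n\|_\infty+\varepsilon^2\|H_{zz}\|_\infty\le C\{\omega(\psi;\varepsilon)+\varepsilon\|\psi\|_\infty\}.$$

By (13) and (14), $E|S^{(2)}|$ obeys the same bound.

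Under Condition A, the functions $\varepsilon\psi_\varepsilon'$ tend to zero uniformly and have bounded $(s+1)$-variation. The same is true of arbitrary translates of them. Proposition 2(b) yields $\varepsilon\|H_{zz}\|_\infty\to0$, so $e_n=o(n^{-1/2})$. Next apply (14) to

$$\xi(u)=\{y_n(u,Z(u-))-y(u)\}\,1\{|Z(u-)|\le n^{-1/4}\},$$

which is uniformly $o(1)$. The event $\Omega_n=\{\|Z\|_\infty\le n^{-1/4}\}$ has probability tending to one, so

$$S^{(2)}=\int y\,dZ+o_p(n^{-1/2}).$$

*Step 3.* For the moment let $K$ be any bounded kernel with compact support. Suppose that $g(x,v)$ is bounded by $A$ and is Lipschitz in $v$ with constant $A\sqrt n$. We claim that, if $nh\ge1$,

$$E\Big|\frac1{n(n-1)}\sum_{i\ne j}g(X_i,F_n(X_i-))\bar K(X_i,X_j)\Big|\le CA/\sqrt n. \tag{15}$$

Take $A=1$. Since $f\le C$, we have $E(|\bar K(X_i,X_j)|\mid X_j)\le C$ and $E\bar K(X_i,X_j)^2\le C/h$. Hence

$$B_j=\frac1{n-1}\sum_{i\ne j}|\bar K(X_i,X_j)|\quad\text{satisfies}\quad EB_j^2\le C.$$

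Let $F_n^{(j)}$ be $F_n$ with the summand of $X_j$ deleted, and set

$$D_j=\frac1{n-1}\sum_{i\ne j}g(X_i,F_n^{(j)}(X_i-))\bar K(X_i,X_j).$$

The statistic in (15) differs from $n^{-1}\sum_jD_j$ by at most $n^{-3/2}\sum_jB_j$. Also $ED_j^2\le C$.

For $k\ne j$, obtain $D_j^{(k)}$ from $D_j$ by deleting the term $i=k$ and the summand of $X_k$ in $F_n^{(j)}$. Both $D_j$ and $D_j^{(k)}$ have mean zero given all observations other than $X_j$, and $D_j^{(k)}$ does not depend on $X_k$. It follows that

$$ED_jD_k=E\big(D_j-D_j^{(k)}\big)\big(D_k-D_k^{(j)}\big).$$

Furthermore,

$$|D_j-D_j^{(k)}|\le|\bar K(X_k,X_j)|/(n-1)+B_j/\sqrt n.$$

So $|ED_jD_k|\le C/n$, and (15) follows. The choice $g(x,v)=\psi_\varepsilon(v)$ completes the proof of (a).

For (b), write $\psi_\varepsilon(v)=\psi(F(x))+g_n(x,v)$. By uniform continuity of $\psi$, the Lipschitz constant of $g_n$ in $v$ is $o(\sqrt n)$, and $|g_n|\le\eta_n\to0$ on $\{|v-F(x)|\le n^{-1/4}\}$. On $\Omega_n$ we may truncate $g_n$ at $\pm\eta_n$. By (15), its contribution is then $o(n^{-1/2})$ in $L_1$.

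The contribution of $\psi(F(x))$ is a centered U-statistic. Its degenerate part has variance $O(1/(n^2h))=o(1/n)$. Its linear part is the centered average of

$$\int\psi(F(x))f(x)K_h(x-X_j)\,dx.$$

This converges uniformly to $(\int K)(\psi q)(U_j)$, because $\psi(F)f$ is uniformly continuous. Therefore

$$\sup_{\lambda_1\le\lambda\le\lambda_2}E\,1_{\Omega_n}\Big|S^{(3)}(\lambda h_n;K)-\Big(\int K\Big)\int\psi q\,dZ\Big|=o(n^{-1/2}). \tag{16}$$

Return to the kernel in (3), and let $\widetilde K(x)=-(xK(x))'$. Then $\int\widetilde K=0$ and $h\,\partial K_h/\partial h=\widetilde K_h$, so

$$\sup_\lambda|S^{(3)}(\lambda h_n;K)-S^{(3)}(\lambda_1h_n;K)|\le\int_{\lambda_1}^{\lambda_2}|S^{(3)}(\lambda h_n;\widetilde K)|\,\frac{d\lambda}\lambda.$$

Applying (16) to $K$ and to $\widetilde K$, and using Steps 1 and 2, we obtain (12). q.e.d.

## 3 The minimax rate for $T(F)=\int\psi(F)f^2$

We now admit unbounded weights, under the following conditions.

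**Condition C.** The weight $\psi$ is measurable, is not almost everywhere zero, is bounded on compact subsets of $(0,1)$, and satisfies $\int_0^1\delta^\sigma|\psi|<\infty$.

**Condition D.** For some $0<\rho\le1/8$, $\psi$ is monotone on $(0,2\rho]$ and on $[1-2\rho,1)$.

By Proposition 1, Condition C makes $T$ finite on $\mathcal F_s$. Set

$$\tau_n(\psi)=\int_{\delta\le1/n}\delta^\sigma|\psi|\,du+\Big(\frac1n\int_{\delta>1/n}\delta^{2\sigma}\psi^2\,du\Big)^{1/2}.$$

**Theorem 2.** *Let $1/2<s\le2$, assume Conditions C and D, and let $J=[\rho,1-\rho]$. Then, as $n\to\infty$,*

$$R_n(\psi)\asymp\omega_J(\psi;n^{-1/2})+\tau_n(\psi). \tag{17}$$

The lower bounds rest on Le Cam's two-point inequality (see Tsybakov (2009), Chapter 2). Write $d^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. If $d^2(f_0,f_1)\le A/n\le1$, then every estimator satisfies

$$\max_{i=0,1}P_{f_i}\Big\{|\widehat T_n-T(F_i)|\ge\tfrac12|T(F_1)-T(F_0)|\Big\}\ge\tfrac14\big(1-d^2/2\big)^{2n}\ge\tfrac14e^{-2A}. \tag{18}$$

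Our densities are assembled from bumps. Let $q_*(u)=(u(1-u))^{2/3}$. Let $\mathcal P$ be the set of $C^2$ functions $\phi$ on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $|\phi''|\le1$. For $\phi\in\mathcal P$, the function $q=q_*+\phi$ satisfies

$$q\ge q_*/2,\qquad |q^{(k)}|\le C\delta^{2/3-k},\quad k=0,1,2.$$

The quantile function $u\mapsto\int_0^u1/q$ therefore defines a density $p_\phi$ whose support is a bounded interval starting at $0$. At the $u$-quantile,

$$p_\phi=q(u),\qquad p_\phi'=(qq')(u),\qquad p_\phi''=(qq'^2+q^2q'')(u),\qquad (\sqrt{p_\phi})'=\tfrac12(q^{1/2}q')(u).$$

All four are bounded uniformly in $\phi$, and the first two tend to zero at the ends of the support. Hence $[p_\phi]_s\le C$, and $\sqrt{p_\phi}$ is Lipschitz.

A *bump* of mass $m$, profile $\phi$ and steepness $\beta$ is a translate of

$$x\mapsto\beta m^\sigma p_\phi(\beta m^{\sigma-1}x).$$

Its seminorm is $\beta^{s+1}[p_\phi]_s$, whatever its mass. Fix $\beta_0$ such that this is at most $1/4$ for all $\beta\le2\beta_0$ and $\phi\in\mathcal P$. Unless otherwise stated, bumps have profile $0$ and steepness $\beta_0$. If a density coincides with a bump on the support of that bump, and has mass $u_0$ to its left, then

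$$q(u)=\beta m^\sigma(q_*+\phi)\big((u-u_0)/m\big),\qquad u_0\le u\le u_0+m. \tag{19}$$

Multiplying $\beta$ by $1+\theta$, $0\le\theta\le1$, with the left endpoint fixed, shrinks the support and multiplies (19) by $1+\theta$. Since $\sqrt{p_\phi}$ is Lipschitz with bounded support, the contribution to $d^2$ is at most $C_0m\theta^2$, where $C_0$ is an absolute constant.

Under Condition C, some $\phi\in\mathcal P$ has $\int\psi(q_*+\phi)\ne0$. One bump of mass one, with $\theta=n^{-1/2}$, then gives

$$R_n(\psi)\ge cn^{-1/2}. \tag{20}$$

Let $\mathcal C_0$ be the set of densities that are finite sums of nonnegative functions with seminorm at most $1/2$, supported in disjoint compact intervals. An increment between two points involves at most two summands, so $\mathcal C_0\subset\mathcal F_s$. The prescribed component $f^\circ$ in the next two propositions will be needed in Section 4.

**Proposition 3.** *Assume Condition C. Let $J\subset(0,1)$ be a compact interval, $0\le u_0<\min J$ and $f^\circ\in\mathcal C_0$. Put $m_-=\min J-u_0$ and $m_+=1-\max J$. For $0<t<\min(m_-,m_+)$ there are $f_0,f_1\in\mathcal C_0$, both at least $u_0f^\circ$, such that*

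$$d^2(f_0,f_1)\le t^2(m_-^{-1}+m_+^{-1}),\qquad |T(F_1)-T(F_0)|\ge cW_J\big(a(\cdot+t)-a\big).$$

*Proof.* Let $g=\psi(\cdot+t)-\psi$, so that $\Delta_I(a(\cdot+t)-a)=\int g\Lambda_I$. For a function $\phi$ on $[0,1]$, let $\phi[I]$ be its transplant to $I$ by the increasing affine map. Define

$$W'=\sup\sum_I|I|^\sigma\int g\,\phi_I[I],$$

the supremum being over finite families of disjoint intervals in $J$ and profiles $\phi_I\in\mathcal P$. It is finite because $g$ is bounded on $J$.

We first show that $W_J(a(\cdot+t)-a)\le CW'$. Take $\zeta\in C_c^\infty(0,1)$ with $\zeta(1/2)=1$. The function $\Lambda_{(0,1)}-\zeta$ is smooth on each closed half of $[0,1]$ and vanishes at $0$, $1/2$ and $1$. Split it by a smooth dyadic partition of unity accumulating at these three points. The piece supported in $J_\nu$ has second derivative at most $C/|J_\nu|$, and there are boundedly many pieces of each dyadic size. Counting $\zeta$ as one more piece, we get

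$$\Lambda_{(0,1)}=C\sum_\nu|J_\nu|\,\phi_\nu[J_\nu],\qquad \phi_\nu\in\mathcal P,\qquad \sum_\nu|J_\nu|^{1-\sigma}<\infty.$$

For fixed $\nu$, the images $I_\nu$ of $J_\nu$ in disjoint intervals $I$ are disjoint, and $|I|^\sigma|J_\nu|=|J_\nu|^{1-\sigma}|I_\nu|^\sigma$. Since $\mathcal P=-\mathcal P$, summation over $\nu$ proves the inequality.

Choose intervals and profiles whose sum is at least $W'/2$. Complete them to a partition of $J$, using profile $0$ on the added intervals. For each sign $\pm$, form $f_0^\pm$ by placing the following on disjoint intervals, from left to right:

- the function $u_0f^\circ$;
- a bump of mass $m_-$;
- the bumps of masses $|I|$ and profiles $\pm\phi_I$, in the order of the partition;
- a bump of mass $m_+$.

Obtain $f_1^\pm$ by multiplying the bumps of masses $m_-$ and $m_+$ by $1+t/m_-$ and $1-t/m_+$, respectively. All four densities belong to $\mathcal C_0$, and the bound on $d^2$ holds for either sign.

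This change leaves the middle bumps untouched, but translates their part of $q$ by $t$. By (19),

$$\{T(F_1^+)-T(F_0^+)\}-\{T(F_1^-)-T(F_0^-)\}=2\beta_0\sum_I|I|^\sigma\int g\,\phi_I[I]\ge\beta_0W'.$$

One of the two signs gives the required pair. q.e.d.

**Proposition 4.** *Assume Condition C. Suppose that $\psi$ is positive and nonincreasing on $(0,u_0]$, where $u_0=2^{-j_0}<1$, and let $f^\circ\in\mathcal C_0$. For all large $n$ there are $f_0,f_1\in\mathcal C_0$, both at least $(1-u_0)f^\circ$, such that*

$$d^2(f_0,f_1)\le3C_0/n,\qquad T(F_1)-T(F_0)\ge c\,\tau_n(\psi1_{(0,u_0]}).$$

*Proof.* Put $m_j=2^{-j}$ and $z_j=m_j^\sigma\psi(2m_j)$ for $j>j_0$. Let $j_1$ be large, depending on $n$. The density $f_0$ consists, from left to right, of one bump of mass $m_{j_1}$, then bumps of masses $m_{j_1},\dots,m_{j_0+1}$, and then $(1-u_0)f^\circ$. In the middle group, bump $j$ occupies $[m_j,2m_j]$ on the probability scale.

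To obtain $f_1$, multiply the steepness of bump $j$ by $1+\theta_j$, where

$$\theta_j=1\ \text{ if }m_j\le1/n,\qquad \theta_j=z_j\Big(n\sum_{m_l>1/n}m_lz_l^2\Big)^{-1/2}\ \text{ otherwise}.$$

Then $0\le\theta_j\le1$ and $\sum m_j\theta_j^2\le3/n$. By (19) and monotonicity, $T$ increases by at least $c\sum_{j\le j_1}\theta_jm_jz_j$. For $j_1$ large this is at least a constant times

$$\sum_{m_j\le1/n}m_jz_j+\Big(\frac1n\sum_{m_j>1/n}m_jz_j^2\Big)^{1/2}.$$

The intervals $[2m_j,4m_j]$, $j\ge j_0+2$, cover $(0,u_0]$, and $u^\sigma\psi(u)\le Cz_j$ on the $j$th of them. For the indices with $1/(4n)<m_j\le1/n$ we have $m_jz_j^2/n\le4(m_jz_j)^2$. Hence the last display is at least $c\,\tau_n(\psi1_{(0,u_0]})$. q.e.d.

*Proof of Theorem 2.*

*Step 1: the lower bound.* Proposition 3 with $u_0=0$, together with (18), gives $R_n(\psi)\ge c\,\omega_J(\psi;n^{-1/2})$. At an endpoint where $\psi$ is unbounded, Proposition 4 applies, after a reflection and a change of sign if necessary. Any part of $(0,1)$ on which $\psi$ is bounded contributes $O(n^{-1/2})$ to $\tau_n$, and this is covered by (20).

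*Step 2: the middle part of the weight.* Write $\psi=\psi^\circ+\psi_L+\psi_R$. Here $\psi^\circ$ agrees with $\psi$ on $[2\rho,1-2\rho]$ and is extended to $\mathbb R$ by its values at the two ends of that interval. The functions $\psi_L$ and $\psi_R$ vanish outside $(0,2\rho)$ and $(1-2\rho,1)$, respectively.

For $\varepsilon\le\rho/2$,

$$|\omega(\psi^\circ;\varepsilon)-\omega_J(\psi;\varepsilon)|\le C\varepsilon,\qquad W(\psi^\circ)\le W_J(\psi)+C. \tag{21}$$

Indeed, $W_J$ is bounded by total variation, and $\psi-\psi^\circ$ has bounded variation on $[\rho,1-\rho/2]$. Moreover, for $\psi^\circ$ the intervals disjoint from $J$ contribute nothing, and at most two intervals of a disjoint family straddle an endpoint of $J$.

Theorem 1(a) with $h=1/n$ now gives

$$R_n(\psi^\circ)\le C\{\omega_J(\psi;n^{-1/2})+n^{-1/2}\}.$$

For large $n$ we have $\tau_n(\psi)\ge cn^{-1/2}$, and hence $\tau_n(\psi_L)+\tau_n(\psi_R)\le C\tau_n(\psi)$. The Cauchy–Schwarz inequality gives $\tau_{\lfloor n/2\rfloor}\le C\tau_n$. By linearity and reflection, it remains to estimate $T$ with risk $C\tau_n(\psi)$ from two independent samples of size $n$, when $\psi\ge0$ is nonincreasing and vanishes on $[1/4,1)$. We assume this from now on.

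*Step 3: a tail, with the density values known.* Let $V_1<\dots<V_n$ be the ordered $U_i$ of the first sample. Put

$$t_i=i/n,\qquad w_i=\psi(t_i)/n,\qquad \nu_k=\psi(t_k)-\psi(t_{k+1}),$$

$$B^2=\sum_iw_i^2t_i^{2\sigma},\qquad b_j=2^{j/2}w_{2^j}t_{2^j}^\sigma,\quad j\ge0.$$

Only indices $i,k\le n/4$ contribute. Monotonicity gives $B\le C\tau_n(\psi)$ and $\sum b_j^2\le CB^2$. Since $\sum_{2^j\le k<2^{j+1}}\nu_k\le nw_{2^j}$, we also have

$$\frac1n\sum_k\nu_kt_k^\sigma k^{(1-\sigma)/2}\le C\sum_j2^{-j\sigma/2}b_j\le CB. \tag{22}$$

Let $\psi^*=\sum_k\nu_k1_{(0,t_k]}$. By (7) and (22),

$$0\le\int q(\psi-\psi^*)\le C\int_0^{1/n}u^\sigma\psi\,du+\frac Cn\sum_k\nu_kt_k^\sigma\le C\tau_n(\psi).$$

As in the usual expansion of a trimmed mean, write

$$\frac1n\sum_{i\le k}q(V_i)-\int_0^{t_k}q=\int_0^{t_k}\{q-q(t_k)\}\,dZ+\epsilon_k.$$

The remainder involves $n|Z(t_k)|$ observations, all lying between $t_k$ and $V_k$. Hence $|\epsilon_k|\le C|Z(t_k)||V_k-t_k|^\sigma$. Both $EZ(t_k)^2$ and $E(V_k-t_k)^2$ are at most $2k/n^2$, so

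$$E|\epsilon_k|\le Cn^{-1}t_k^\sigma k^{(1-\sigma)/2}.$$

Multiply the expansion by $\nu_k$ and sum over $k$. By (22), the remainders contribute at most $CB$ in mean. The main terms add up to $\int\xi\,dZ$, where $\xi$ is deterministic and

$$|\xi|\le C\sqrt n\sum_jb_j\iota_j.$$

Here $\iota_j$ is the indicator of $[0,2^{j+1}/n]$, normalized in $L_2$. Since $\int\iota_j\iota_l=2^{-|j-l|/2}$, we get $E(\int\xi\,dZ)^2\le\|\xi\|_2^2/n\le CB^2$. Altogether,

$$E\Big|\sum_iw_iq(V_i)-T(F)\Big|\le C\tau_n(\psi). \tag{23}$$

*Step 4: estimation of the density values.* Let $X_{(i)}$ be the order statistics of the first sample, and set

$$h_i=\frac1{nt_i^\sigma}=\frac{t_i^{1-\sigma}}i,\qquad A_i=[X_{(i)},X_{(i)}+h_i].$$

Let $\widehat f_i$ be the number of points of the second sample in $A_i$, divided by $nh_i$. Our estimator is $\sum w_i\widehat f_i$.

Proposition 1 gives $\ell(X_{(i)})\le CV_i^{1-\sigma}$, and therefore

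$$\sup_{A_i}|f-q(V_i)|\le Ci^{-s_1}(V_i+t_i)^\sigma,\qquad \bar f_i:=\sup_{A_i}f\le C(V_i+t_i)^\sigma.$$

For each fixed $p>0$ we have $EV_i^p\le C_pt_i^p$. Condition on the first sample. The bias relative to $\sum w_iq(V_i)$ has expected absolute value at most

$$C\sum_iw_it_i^\sigma i^{-s_1}\le CB,$$

because $2s_1>1$.

Let $N_i$ count the indices $l>i$ with $X_{(l)}\in A_i$. Since $w_l\le w_i$ for $l\ge i$, the conditional variance is at most

$$\frac2n\sum_{i\le l}\frac{w_iw_l}{h_ih_l}\int_{A_i\cap A_l}f\ \le\ \frac2n\sum_i\frac{w_i^2\bar f_i}{h_i}(1+N_i).$$

Now $E(N_i\mid X_{(i)})\le nh_i\bar f_i/(1-V_i)$, and $E(1-V_i)^{-2}\le C$ for $i\le n/4$. The expected conditional variance is thus at most

$$2\sum_iw_i^2\,E\Big\{t_i^\sigma\bar f_i+\frac{\bar f_i^2}{1-V_i}\Big\}\le CB^2.$$

Together with (23), this finishes the proof. q.e.d.

**Corollary 1.** *Under the assumptions of Theorem 2, $R_n(\psi)=O(n^{-1/2})$ if and only if*

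$$W_J(\psi)<\infty\qquad\text{and}\qquad\int_0^1\delta^{2\sigma}\psi^2\,du<\infty.$$

*Proof.* By Cauchy–Schwarz and monotone convergence, the second condition is equivalent to $\tau_n=O(n^{-1/2})$. Since $(a(\cdot+t)-a)/t\to\psi$ in $L_1(J)$, we have

$$W_J(\psi)\le\liminf_n\sqrt n\,\omega_J(\psi;n^{-1/2}).$$

Conversely, translation invariance gives $\omega(\psi^\circ;\varepsilon)\le\varepsilon W(\psi^\circ)$, and (21) applies. q.e.d.

## 4 Hölder weights, normal scores and log-rank scores

For $0<\gamma<1$, consider the Weierstrass function

$$\Psi_\gamma(u)=\sum_{k\ge1}2^{-k\gamma}\{2+\sin(2^k\pi u)\},\qquad 0\le u\le1.$$

It is positive and Hölder of order $\gamma$, so it is the derivative of a bounded, strictly increasing $C^1$ score function.

**Theorem 3.** *Let $1/2<s\le2$.*

*(a) If $\psi$ is Hölder of order $\gamma\in(0,1)$ on $[0,1]$, then*

$$R_n(\psi)=O\big(n^{-\min(1,\sigma+\gamma)/2}\big).$$

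*This is the exact order for $\psi=\Psi_\gamma$.*

*(b) For the unbounded weights in (2), the exact order of $R_n(\psi)$ is as follows.*

| Scores | $1/2<s<1$ | $s=1$ | $1<s\le2$ |
|---|---|---|---|
| normal | $n^{-s/(s+1)}(\log n)^{-1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-1/2}$ |
| log-rank | $n^{-s/(s+1)}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |

*Proof.* For the upper bound in (a) we may assume that $\gamma\le1-\sigma$. For $0<t\le1$, the function $g=a(\cdot+t)-a$ satisfies

$$|g(u)-g(v)|\le C\min\big(t|u-v|^\gamma,\ t^\gamma|u-v|\big)\le Ct^{\sigma+\gamma}|u-v|^{1-\sigma}.$$

Only intervals inside $[-2,2]$ contribute to $W(g)$, so $W(g)\le Ct^{\sigma+\gamma}$. Now use (11) with $h=1/n$.

For the lower bound, let $\psi=\Psi_\gamma$. Let $J\subset(0,1)$ be a closed dyadic interval of length $2^{-k_0}$, and let $t=2^{-k}$ with $k>k_0$. Divide $J$ into cells of length $t$, and let $\Lambda$ be the sum of their tents with alternating signs. Consider the contribution of the $l$th term of the series to

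$$\int_J\Lambda\,\{\Psi_\gamma(\cdot+t)-\Psi_\gamma\}.$$

For $l>k$ it vanishes, because that term has period $t$. For $k_0<l<k$ it vanishes by orthogonality on $J$, because $\Lambda$ has period $2t$. The terms $l\le k_0$ contribute $O(t)$. The sine with $l=k$ changes sign under the shift, and contributes a fixed positive multiple of $|J|t^\gamma$ in absolute value. Hence, for all large $k$,

$$W_J\big(a(\cdot+t)-a\big)\ge c_J\,t^{\sigma+\gamma}. \tag{24}$$

Choose $t\asymp n^{-1/2}$ and apply Proposition 3, (18) and (20).

In (b) the weights satisfy Conditions C and D and are smooth inside $(0,1)$, so $\omega_J(\psi;\varepsilon)=O(\varepsilon)$. By Theorem 2, $R_n\asymp\tau_n$. The table follows by integration, using $(\Phi^{-1})'\asymp\delta^{-1}(\log(1/\delta))^{-1/2}$. q.e.d.

The theorem of Giné & Mason concerns a fixed density, so a minimax bound alone does not rule out an extension of it. The next result does. Lower bounds of this pointwise kind go back to Ritov & Bickel (1990). We obtain ours by a category argument.

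**Theorem 4.** *Let $1/2<s\le2$ and $r_n>0$. Suppose that one of the following holds:*

*(i) $\psi=\Psi_\gamma$ with $0<\gamma<1/(s+1)$, and $r_n=o(n^{-(\sigma+\gamma)/2})$;*

*(ii) $\psi$ satisfies Conditions C and D, $\int\delta^{2\sigma}\psi^2=\infty$, and $r_n=o(\tau_n(\psi))$.*

*Then for every sequence of estimators $\widehat T_n$ there is a single $f\in\mathcal F_s$ such that*

$$\limsup_nP_f\{|\widehat T_n-T(F)|>r_n\}>0.$$

*In particular, for these weights no sequence of estimators is $\sqrt n$-consistent at every $f\in\mathcal F_s$.*

*Proof.* By Proposition 1, $\mathcal F_s$ is bounded and uniformly equicontinuous, and so is the set of its derivatives when $s>1$. Hence $\mathcal F_s$ is closed in $L_1$, and on it $L_1$ convergence implies uniform convergence. If $f_k\to f$ in this sense, then (7) gives

$$\|q_k-q\|_\infty\le\|f_k-f\|_\infty+C\|F_k-F\|_\infty^\sigma\to0.$$

By dominated convergence, $T$ is continuous.

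Let $\mathcal C\subset\mathcal F_s$ be the $L_1$ closure of $\mathcal C_0$, and put $\pi_0=\frac15\exp\{-2\max(1,3C_0)\}$. Define

$$O_N=\big\{f\in\mathcal C:\ P_f\{|\widehat T_n-T(F)|>r_n\}>\pi_0\text{ for some }n\ge N\big\}.$$

For fixed $n$, the law of the sample is continuous in total variation and $T$ is continuous. The probability in this definition is therefore lower semicontinuous in $f$, and $O_N$ is open in $\mathcal C$.

To see that $O_N$ is dense, fix $f^\circ\in\mathcal C_0$ and a small $\eta=2^{-j}$.

In case (i), apply Proposition 3 with $u_0=1-\eta$ and a closed dyadic interval $J\subset(u_0,1)$. Take for $t$ the largest power of two with $t^2(m_-^{-1}+m_+^{-1})\le1/n$. By (24), the two values of $T$ differ by more than $2r_n$ for large $n$.

In case (ii), $\sqrt n\,\tau_n(\psi)\to\infty$. For large $n$, one of the two end intervals of length $\eta$ contributes at least $\tau_n(\psi)/3$, and $\psi$ is unbounded on it. Proposition 4, or its reflection, again gives values of $T$ that differ by more than $2r_n$.

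In both cases the two densities are within $2\eta$ of $f^\circ$ in $L_1$, and (18) places one of them in $O_N$. By Baire's theorem, $\bigcap_NO_N$ is nonempty. For the last assertion, choose $r_n$ so that also $\sqrt n\,r_n\to\infty$. q.e.d.

**Remark 1.** The weight $\Psi_{1/p}$ has finite $p$-variation. Hence the index $s+1$ in Condition A cannot be increased, whatever the estimator. Case (ii) includes the normal and log-rank scores when $1/2<s\le1$.

**Remark 2.** The lower bounds for bounded weights need densities that oscillate a great deal. If $f\in\mathcal F_s$ has total variation at most $V$, then $\|\mathcal Yg\|_\infty\le V\|g\|_\infty$. Using this in place of (9), the proof of Theorem 1(a) bounds the risk of $T_n(1/n)$ by $C(1+V)\|\psi\|_\infty n^{-1/2}$.

## 5 Conclusion

For densities in $\mathcal F_{1+\alpha}$, $0<\alpha\le1$, the Lipschitz derivative that Giné & Mason require of $\psi$ can be replaced by Hölder continuity of $\psi$ itself, of order $1/(2+\alpha)$, provided the estimator (3) is used. No smaller exponent suffices for any estimator. For normal and log-rank scores, their restriction $\alpha>0$ is exactly the condition for estimation at rate $n^{-1/2}$ over the Hölder classes considered here.

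We have not treated $s\le1/2$, $s>2$, or score functions with jumps. Nor have we proved a clt for unbounded weights, or found the exact rate for a general weight that oscillates up to the endpoints.
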